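# Parameter Estimation for Linear Parsing Models from Noisy and Partial Annotations: Bounds with Doubly Logarithmic Dependence on the Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for linear parsing models typically contain a factor log N, where N bounds the number of candidate parses of a sentence. The factor can be avoided when training sentences are annotated with exactly the structures that the model should produce. This paper studies training data in which every annotation may be wrong or incomplete. We assume that annotations follow a law in a known convex family, and that k independent annotations of one sentence would identify its correct parse. The learner sees one annotation per sentence.

For every fixed k ≥ 3, the worst-case number of sentences needed to recover the parser with exact-match error ε is of order d(log log N + log(1/ε))/ε. Here d is either the number of parameters or the margin quantity R²/γ². The upper bound holds for arbitrary features and candidate sets.

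As an application, take outputs of length L over a fixed alphabet, and suppose that the Bayes optimal parser for Hamming loss is a linear model with n parameters and satisfies a low-noise condition with a fixed constant. Then the sample complexity is of order n(log² L + log(1/ε))/ε, with no restriction on the dependence between errors in a sentence. Maximum-likelihood estimation can require order nL/ε sentences, even when its noise model is correct. The results concern sample size: our estimator is not computationally efficient.

## 1. Introduction

How much annotated text is needed to set the parameters of a parser? Collins (2004) gave two distribution-free answers for linear models. His margin bounds apply to any training sample, but contain log N, which usually grows at least linearly with sentence length. His bound for the perceptron does not involve N, but requires a model that reproduces every training tree. He asked whether the dependence on N is necessary.

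For the 0-1 loss on whole sentences this is now understood. Empirical risk minimization can need the factor log N, and methods based on sample compression avoid it (Daniely and Shalev-Shwartz, 2014), even on non-separable data (David et al., 2016). These methods rebuild a parser from a few training sentences on which it agrees *exactly* with the annotation.

Such sentences need not exist. If one attachment in twenty is annotated wrongly, a long sentence is almost never entirely right. If only some brackets are marked, as in Pereira and Schabes (1992), no training tree need be complete. Guessing the correct parses of the sentences in a compression set costs log N bits each, which brings back the original problem.

We show that the correct dependence on N in this situation is log log N. Our assumption on the annotation process is that a few independent annotations of the same sentence would be enough to work out its parse. Repeated annotations are never actually collected. The main step is an update rule which extracts from one annotation a 1/k share of the evidence that k annotations would give. We use it to replace the number of candidates for a sentence by its square root, repeatedly.

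Section 2 describes the framework, and section 3 gives an example in which maximum-likelihood estimation pays the full factor log N. Section 4 states the upper and lower bounds. Section 5 treats finite sets of hypotheses, section 6 turns to linear models, and section 7 gives the estimator. Section 8 discusses earlier work. The lower bounds are proved in the appendix.

## 2. Linear Models and Annotation Schemes

We assume the following:

- A countable set of inputs. Each input x has a set **GEN**(x) of at most N candidates, where N ≥ 2.
- A representation Φ(x,z) in ℝⁿ. For the margin results, any Hilbert space may be used.
- For each parameter vector Θ, a parser $h_\Theta(x)=\arg\max_{z\in\mathbf{GEN}(x)}\Phi(x,z)\cdot\Theta$, with ties broken in a fixed order.
- Training examples (xᵢ,yᵢ) drawn independently from an unknown distribution. The *annotation* yᵢ lies in a finite set, and need not be a candidate.

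### 2.1 Annotation Schemes

An *annotation scheme* specifies, for each x and each z ∈ **GEN**(x), a non-empty closed convex set 𝒦(x,z) of distributions over annotations. These are the permitted behaviours of the annotator when z is the correct parse. The learner knows the sets. It does not know which member is used, and this may vary arbitrarily with x.

The scheme is **k-decodable** if there is a decoder, possibly randomized, with the following property. For all x, z and P ∈ 𝒦(x,z), given x and k independent draws from P, it returns z with probability at least 3/4.

We write β ∈ (0,1] for a lower bound on the total variation distance between members of 𝒦(x,z) and 𝒦(x,z′), for z ≠ z′. We can always take β = 1/(2k), because the k-fold products of the two distributions are at distance at least 1/2.

Decodability is necessary for learning. Concentrate the distribution on one input x, and represent its candidates by distinct unit vectors in the plane. An estimator with expected error at most 1/4 from k examples is then a decoder.

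### 2.2 The Target Parser

Fix an integer d ≥ 1, known to the learner, and a target Θ\*. There are two cases.

- *Dimension case.* We have n ≤ d. An input is *separated* if Θ\* has a unique best candidate on it.
- *Margin case.* We have ‖Φ(x,z) − Φ(x,z′)‖ ≤ R throughout, ‖Θ\*‖ = 1, and R²/γ² ≤ d. An input is *separated* if the best candidate under Θ\* beats all others by at least γ.

Call x *regular* if it is separated and the law of its annotation lies in $\mathcal K(x,h_{\Theta^*}(x))$. Let ν be the probability that x is not regular. Nothing is assumed about irregular inputs.

Put $z^*(x)=h_{\Theta^*}(x)$ on regular inputs. On the others, let z\*(x) be a special symbol which no parser outputs. Define

$$Er(h)=P[h(x)\ne z^*(x)].$$

Thus Er(h) is at least the probability that h differs from the target parser anywhere in a sentence. It therefore also bounds the excess of h over the target under any loss with values in [0,1].

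### 2.3 An Example: Noisy Treebanks

Say candidates are strings of length L over an alphabet of size q ≥ 2. This covers tag sequences, dependency trees (one head per word), and constituency trees (one label, possibly null, per span). An annotation is a string of length L which may also contain blanks. Let Δ denote Hamming distance. Take 𝒦(x,z) to consist of all P such that

$$E_{y\sim P}[\Delta(y,z')-\Delta(y,z)]\ \ge\ \beta\,\Delta(z',z)\qquad\text{for all }z'\in\mathbf{GEN}(x).\tag{1}$$

This says that z is the Bayes optimal candidate for Hamming loss, and that each departure from z costs at least β. It is a structured form of the condition of Massart and Nédélec (2006). It holds, for example, if at each position the correct symbol is more probable than any other symbol of the alphabet by β. Errors at different positions may be dependent in any way.

This scheme is k-decodable with

$$k=\lceil 2\beta^{-2}\ln(8qL)\rceil.\tag{2}$$

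To see this, apply Hoeffding's inequality to the frequency of each symbol at each position. With probability at least 3/4, all qL frequencies differ from their means by less than β/2. By (1), z is then the unique candidate of least total distance to the k annotations.

The same β bounds the total variation distance. Indeed, (Δ(y,z′) − Δ(y,z))/Δ(z′,z) lies in [−1,1], has mean at least β under 𝒦(x,z), and has mean at most −β under 𝒦(x,z′).

## 3. Maximum-Likelihood Estimation

The simplest case of (1) is *flip noise*. Candidates are binary strings, and each bit is flipped independently with a known probability η ∈ (0,1/2), so that β = 1 − 2η. This is a correctly specified parametric model. Maximizing its likelihood means minimizing $\sum_i\Delta(y_i,h_\Theta(x_i))$.

**Theorem 1.** *Fix η, and let L be sufficiently large in terms of η. For every D ≥ 1 and ε ≤ 1/8 there is a problem with flip noise, n = 3D, N = 2^L and ν = 0, such that every maximum-likelihood estimator has expected error at least 2ε whenever the sample size m satisfies 4D ≤ m ≤ ηDL/(64ε).*

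**Proof.** There are D groups of inputs. Group i has its own parameters θᵢ ∈ ℝ² and cᵢ ∈ ℝ. The all-zero string always has score 0 and wins ties. The group contains:

- One input aᵢ, of probability 4ε/D. Besides zero, it has four candidates of Hamming weight one, with scores ±θᵢ₁ − cᵢ and ±θᵢ₂ − cᵢ.
- A large finite set Bᵢ of equally likely inputs, of total probability (1−4ε)/D. Every string is a candidate. A string w ≠ 0 on input x has score $\phi_{x,w}\cdot\theta_i-2c_i$, where the $\phi_{x,w}$ are distinct unit vectors.

The target has θᵢ = 0 and cᵢ = 1, and outputs zero everywhere. Any parser that is correct on aᵢ has ‖θᵢ‖ ≤ √2 cᵢ, so it outputs zero on the whole group.

Suppose that some x ∈ Bᵢ occurs exactly once in the sample, with an annotation y whose weight exceeds the number of occurrences of aᵢ. Set $\theta_i=\phi_{x,y}$, and set 2cᵢ just below 1. The parser now outputs y on x, zero on the rest of Bᵢ, and a string of weight at most one on aᵢ. This has higher likelihood than outputting zero on the whole group. So every maximizer errs on aᵢ.

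The sample meets Bᵢ with probability at least 1 − e⁻². For large L and Bᵢ, the first such example is unrepeated and has weight above ηL/2 with probability at least 0.9. By Markov's inequality, aᵢ occurs at most ηL/2 times with probability at least 7/8. All three events hold with probability above 1/2. Summing over the groups gives the result. ∎

The likelihood gained by fitting the noise in one long sentence outweighs the evidence from a number of other sentences proportional to L.

## 4. The Main Bounds

Throughout, C denotes an absolute constant whose value may change, and

$$J=\log_2\log_2(2N),\qquad \ell=\ln(em/d).$$

**Theorem 2.** *For any linear model, any k-decodable scheme and any m ≥ 2d, the estimator of section 7 uses 6m examples and returns a parameter vector $\hat\Theta$ with the following property. For every distribution and every target as in section 2.2,*

$$E[Er(h_{\hat\Theta})]\ \le\ \frac{C\nu}{\beta}+\frac{C\,d\,(kJ+k^2+\ell)}{\beta^2m}.$$

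Substituting (2) and N ≤ q^L gives the result for noisy treebanks.

**Corollary 3.** *For the scheme in equation (1),*

$$E[Er(h_{\hat\Theta})]\ \le\ \frac{C\nu}{\beta}+\frac{C\,d\,(\beta^{-4}\ln^2(qL)+\ell)}{\beta^2m}.$$

Suppose ν = 0. For fixed k, theorem 2 gives expected error ε from O(d(J + log(1/ε))/ε) examples. For fixed β and q, corollary 3 gives it from O(d(log² L + log(1/ε))/ε) examples. The next theorem shows that the first rate is optimal in both cases of section 2.2, and that the second is optimal in the dimension case. It applies to all estimators, including those whose output is not a linear model.

**Theorem 4.** *Let d ≥ 10 and ε ≤ 1/64.*

*(a) For every N ≥ 2, in both the dimension case and the margin case, there are a linear model and a 3-decodable scheme for which guaranteeing expected error ε when ν = 0 requires at least c·d(J + ln(1/ε))/ε examples. Here c > 0 is an absolute constant.*

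*(b) For every L ≥ 1 and η ∈ (0,1/2), there is a linear model with at most d parameters and binary outputs of length L for which guaranteeing expected error ε under flip noise, with ν = 0, requires at least c(η)·d(ln² L + ln(1/ε))/ε examples. Here c(η) > 0.*

**Proof.** See the appendix.

## 5. Bounds for Finite Sets of Hypotheses

### 5.1 An Update Rule

Say we hold a distribution p over the candidates for x, and then see one annotation. Bayes' rule is not available, because the law of the annotation is unknown. The following lemma supplies a substitute.

**Lemma 5.** *Let the scheme be k-decodable. For every input x, distribution p on **GEN**(x) and t ≥ 4, there are distributions Q(·|y) on the support of p such that Q(z|y) ≥ p(z)/2 and*

$$E_{y\sim P}\ln\frac{Q(z|y)}{p(z)}\ \ge\ \frac{3t}{16k}\,[[p(z)\le e^{-t}]]-\frac{e^{-t/2}}{k}\tag{3}$$

*for all z in that support and all P ∈ 𝒦(x,z). In particular, the left side is at least t/(8k) when p(z) ≤ e⁻ᵗ.*

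Here [[·]] is 1 if its argument is true and 0 otherwise.

**Proof.** Write G(z) for the right side of (3). Consider joint distributions μ(z,y) = π(z)P_z(y), where π is a distribution on the support of p and P_z ∈ 𝒦(x,z). They form a compact convex set, because each 𝒦(x,z) is compact and convex.

Fix such a μ. Let Y consist of k annotations drawn independently from P_z, and let ẑ be the decoder's answer. Put $\alpha=e^{-t/2}$ and

$$Q_k(z)=(1-\alpha)p(z)+\alpha\,[[z=\hat z]].$$

We always have ln(Q_k(z)/p(z)) ≥ −2α. If p(z) ≤ e⁻ᵗ and ẑ = z, this logarithm is at least t/2. Hence

$$2k\,E\,G(z)\ \le\ E\ln\frac{Q_k(z)}{p(z)}\ \le\ I(z;Y)+KL(\pi\|p)\ \le\ k\big(I(z;y)+KL(\pi\|p)\big).$$

The second inequality holds because the posterior maximizes expected log probability. The third holds because mutual information is subadditive over conditionally independent observations.

Now let Q° be the posterior of z given one annotation under μ. By concavity of the logarithm,

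$$E_\mu\ln\frac{Q^\circ(z|y)+p(z)}{2p(z)}\ \ge\ \tfrac12\big(I(z;y)+KL(\pi\|p)\big)\ \ge\ E_\mu G(z).$$

The difference between the outer terms is continuous, linear in μ and concave in Q°. By the minimax theorem, a single conditional distribution Q° makes it non-negative for all μ. Take Q = (Q° + p)/2, and let π be a point mass. The last claim follows from $e^{-t/2}\le t/16$. ∎

Let w be a distribution over a finite set of hypotheses. It induces the distribution $p_w(z|x)=\sum_{h:h(x)=z}w(h)$ over candidates. An *update at level t* on an example (x,y) applies lemma 5 to this distribution and sets

$$w(h)\ \leftarrow\ w(h)\,\frac{Q(h(x)|y)}{p_w(h(x)|x)}.$$

The new weights sum to one, and no weight falls by more than half.

### 5.2 From Hypotheses to Short Candidate Lists

A *menu* Λ assigns to each input a subset of its candidates. Its error is Er(Λ) = P[z\*(x) ∉ Λ(x)].

The procedure MENU(w,t) makes updates at level t on m fresh examples. It chooses one of the m rounds uniformly at random, takes the weights w′ held just before that round, and returns

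$$\Lambda(x)=\{z:\ p_{w'}(z|x)>e^{-t}\}.$$

This menu has at most eᵗ candidates for each input.

**Lemma 6.** *If t ≥ max(k, 4ℓ), then for every hypothesis g with w(g) > 0,*

$$E[Er(\Lambda)]\ \le\ 5\,Er(g)+\frac{6k\ln(1/w(g))}{tm}+\frac{2d}{m}.$$

**Proof.** Let a be the probability, averaged over rounds, that g is correct on the current input and its output has induced probability at most e⁻ᵗ. When g is correct, (3) bounds the expected change in its log weight. Otherwise the change is at least −ln 2. Its final weight is at most one, so

$$\frac{\ln(1/w(g))}{m}\ \ge\ \frac{3t}{16k}\,a-\frac{e^{-t/2}}{k}-(\ln 2)\,Er(g).$$

Now use E[Er(Λ)] ≤ Er(g) + a, together with t ≥ k, t ≥ 4 and $e^{-t/2}\le d/m$. ∎

### 5.3 Choosing One Hypothesis

Fix x and two distinct candidates z, z′. By the minimax theorem, there is a function of the annotation, with values in [0,1], whose mean under every member of 𝒦(x,z) exceeds its mean under every member of 𝒦(x,z′) by at least β.

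Subtracting a constant gives a function $V_{x,z,z'}$ with values in [−1,1]. Its mean is at least β/2 under 𝒦(x,z) and at most −β/2 under 𝒦(x,z′). We take $V_{x,z',z}=-V_{x,z,z'}$ and $V_{x,z,z}=0$.

The procedure SELECT(ℋ) takes m fresh examples and computes

$$T(h,h')=\sum_i V_{x_i,h(x_i),h'(x_i)}(y_i).$$

It returns the ĥ ∈ ℋ which minimizes $\max_{h\in\mathcal H}T(h,\hat h)$.

**Lemma 7.** *For every g ∈ ℋ,*

$$E[Er(\hat h)]\le \frac{13\,Er(g)}{\beta}+\frac{32\ln|\mathcal H|}{\beta^2m}.$$

**Proof.** Let δ(h) = P[h(x) ≠ g(x)]. Each term of T(g,h) has mean at least βδ(h)/2 − 3Er(g)/2, and second moment at most δ(h). Define

$$Z_h=m\left(\tfrac{\beta}{4}\delta(h)-\tfrac32Er(g)\right)-T(g,h),\qquad Z=\max_h Z_h.$$

The inequality eᵘ ≤ 1 + u + u² for |u| ≤ 1 gives E exp(βZ_h/4) ≤ 1. Hence EZ ≤ (4/β) ln|ℋ|.

For every h we have T(h,g) = −T(g,h) ≤ Z + 3mEr(g)/2. By the choice of ĥ, the same bound holds for T(g,ĥ). Therefore mβδ(ĥ)/4 ≤ 2Z + 3mEr(g). Finally, Er(ĥ) ≤ Er(g) + δ(ĥ). ∎

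## 6. Application to Linear Models

### 6.1 From Candidate Lists to Hypotheses

Take a set of indices B, and a candidate zᵢ for each input xᵢ with i ∈ B. The *SVM solution* is the Θ of least norm such that

$$\Theta\cdot(\Phi(x_i,z_i)-\Phi(x_i,z))\ge1\qquad\text{for all }i\in B,\ z\in\mathbf{GEN}(x_i),\ z\ne z_i.$$

If there is no such vector, we take Θ = 0. Write g_B for the parser obtained when zᵢ = z\*(xᵢ) for all i ∈ B. If B contains an irregular input, we again take Θ = 0.

The next lemma collects standard facts about compression.

**Lemma 8.** *(a) Every finite set A of regular inputs has a subset B, with |B| ≤ d, such that g_B is correct on all of A.*

*(b) Draw m ≥ 2d inputs, and let X_B be the number of them on which g_B errs. Then*

$$E\max_{|B|\le d}\left(Er(g_B)-\frac{4X_B}{m}\right)\le\frac{4d\ell}{m}.$$

**Proof.** (a) In the dimension case, the SVM solution for A is a non-negative combination of active constraint vectors. By Carathéodory's theorem, n of these suffice. Let B contain the inputs from which they come. The same solution satisfies the optimality conditions for B.

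In the margin case, start with B empty, and repeatedly add an input on which g_B errs. Let Θ and Θ′ be successive solutions. Some constraint has value at most 0 under Θ and at least 1 under Θ′, so ‖Θ′ − Θ‖ ≥ 1/R. The vector Θ has least norm in a convex set containing Θ′, so ‖Θ′‖² ≥ ‖Θ‖² + 1/R². Since Θ\*/γ is always feasible, there are at most R²/γ² steps.

(b) The inputs outside B are independent of g_B. Thus

$$E\exp\big((1-e^{-1})(m-|B|)\,Er(g_B)-X_B\big)\le1.$$

The coefficient of Er(g_B) is at least m/4, and there are at most $e^{d\ell}$ sets B. Jensen's inequality gives the claim. ∎

Suppose that each of m inputs has a list of at most eᵗ candidates. The hypotheses *generated* by these lists are the SVM solutions obtained by choosing at most d inputs and a listed candidate for each. There are at most $e^{d(t+\ell)}$ of them. By lemma 8(a), for any set A of inputs whose lists contain the correct parse, some generated hypothesis g_B is correct on all of A.

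The procedure COVER(Λ) draws m fresh inputs, and returns the hypotheses generated by their lists under Λ. By lemma 8(b), the result contains a hypothesis g with

$$E[Er(g)]\le4\,Er(\Lambda)+4d\ell/m.\tag{4}$$

### 6.2 Repeatedly Shortening the Lists

Alternating COVER and MENU would shorten the lists, but would lose accuracy at every stage. We instead make several passes over one sample. Each pass reads only the annotations of sentences on which the correct parse has very low probability. The learner cannot recognize these sentences. We therefore give it advice, and then average over all possible advice.

Let $t_j=2^{-j}\ln N$. Let r be the largest j ≥ 0 with t_j ≥ 4ℓ, or 0 if there is none. Then r ≤ J and t_r < 8ℓ. The advice is a sequence U₁,…,U_r of subsets of {1,…,m}. Figure 1 shows how it is used.

> **Input:** Examples (x₁,y₁),…,(x_m,y_m), and advice U₁,…,U_r.
>
> Set Λ₀(i) = **GEN**(xᵢ) for all i.
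>
> For j = 1 to r:
> - Let w be uniform over the hypotheses generated by the lists Λ_{j−1}.
> - For i = 1 to m: set $\Lambda_j(i)=\{z:p_w(z|x_i)>e^{-t_j}\}$; then, if i ∈ U_j, update w at level t_j on (xᵢ,yᵢ).
>
> **Output:** The hypotheses generated by the lists Λ_r.

*Figure 1.* Shortening the candidate lists with advice.

Define a distribution w₀ over hypotheses as follows. Put each index in each U_j independently with probability d/m, run figure 1, and choose a member of its output uniformly. This distribution is determined by the training sample, and does not refer to the target.

**Lemma 9.** *There is a hypothesis g, depending on the sample and the target, such that*

$$E[Er(g)]\le4\nu+\frac{72kdJ+4d\ell}{m},\qquad E\ln\frac1{w_0(g)}\le29kdJ\ell.$$

**Proof.** Condition on the inputs. We construct one advice sequence while running figure 1. Call an index *live* if its input is regular and it has not yet been placed in an advice set. In pass j, put i in U_j exactly when it is live and z\*(xᵢ) ∉ Λ_j(i). After each pass, every live index then has its correct parse on its list.

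At the start of pass j, some generated hypothesis f is therefore correct on all live indices. Its initial weight satisfies

$$\ln(1/w(f))\le d(t_{j-1}+\ell)\le\tfrac94\,d\,t_j.$$

The decision to put i in U_j depends only on the inputs, the target, and annotations read earlier in this run. No annotation is read twice. So, conditional on the run so far, yᵢ still has its original law in 𝒦(xᵢ,z\*(xᵢ)).

At such a step f(xᵢ) = z\*(xᵢ), and this candidate has induced probability at most $e^{-t_j}$. By lemma 5, the update increases ln w(f) by at least t_j/(8k) in conditional expectation. The weight never exceeds one, so

$$E|U_j|\le\frac{8k}{t_j}\cdot\frac94\,d\,t_j=18kd.$$

Let u = Σ_j |U_j|, so that Eu ≤ 18kdJ. The output of the run contains some g = g_B that is correct on all indices still live. It errs on at most u regular inputs of the sample. Lemma 8(b) gives the first bound.

This advice sequence has probability at least $(d/m)^u(1-d/m)^{rm}$, and its output has at most $e^{9d\ell}$ members. Hence ln(1/w₀(g)) ≤ uℓ + 2Jd + 9dℓ. Taking expectations gives the second bound. ∎

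Each pass halves the logarithm of the list size, and gives up only O(kd) sentences in expectation, however long the lists are. This is the source of the factor log log N.

## 7. The Estimator

Figure 2 shows the estimator. Each step uses its own sample of size m.

> 1. Compute w₀ as in section 6.2.
> 2. Set Λ = MENU(w₀, 4kℓ).
> 3. Set ℋ = COVER(Λ).
> 4. Set Λ′ = MENU(uniform distribution on ℋ, 4(k+ℓ)).
> 5. Set ℋ′ = COVER(Λ′).
> 6. Return the parameter vector of SELECT(ℋ′).

*Figure 2.* Parameter estimation from one annotation per sentence.

**Proof of theorem 2.** Write

$$\xi=\nu+\frac{d(kJ+k^2+\ell)}{m}.$$

At each step we condition on the earlier samples, apply the relevant lemma, and take expectations.

Lemmas 9 and 6 give

$$E[Er(\Lambda)]\le C\xi+\frac{6k\cdot29kdJ\ell}{4k\ell\,m}\le C\xi.$$

By (4), ℋ contains a hypothesis of expected error at most Cξ. Also ln|ℋ| ≤ 5dkℓ. A second use of lemma 6 gives

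$$E[Er(\Lambda')]\le C\xi+\frac{6k\cdot5dk\ell}{4(k+\ell)\,m}\le C\xi.$$

By (4) again, ℋ′ contains a hypothesis of expected error at most Cξ, and ln|ℋ′| ≤ 5d(k+ℓ). Lemma 7 now gives

$$E[Er(h_{\hat\Theta})]\le\frac{C\xi}{\beta}+\frac{160\,d(k+\ell)}{\beta^2m},$$

which implies the theorem. ∎

Linearity is used only in lemma 8(a). The same proof applies to any class of parsers with a fixed rule that recovers the correct outputs on a sample from at most d of them.

## 8. Discussion

### 8.1 Relationship to Earlier Bounds

Margin bounds with a mild dependence on sentence length are known when the features decompose over small parts (Taskar et al., 2003; Mustafa et al., 2021; see also Cortes et al., 2016). They control task loss through a margin loss, and do not by themselves give recovery of the target parser. Theorem 2 allows global features and gives exact-match recovery, but needs an assumption about the annotations.

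Learning from partial or indirect labels has been analysed by Liu and Dietterich (2014) and Wang et al. (2020). These analyses rest on uniform convergence. For general linear models the associated capacity can be of order n log N (Daniely and Shalev-Shwartz, 2014). Theorem 1 shows that empirical risk minimization can incur this cost even under flip noise.

Wu et al. (2024) describe noise by convex sets of distributions, as we do, and characterize online learning through pairwise tests. Cheng and Duchi (2025) study repeated labels, including for structured outputs. In our setting repetition appears only in the assumption.

The log(1/ε) term in theorem 4 is a known effect in binary classification with bounded noise (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011). We include a proof for completeness.

### 8.2 Sources of the Methods

Sample compression is due to Littlestone and Warmuth (1986). Compression of linear multiclass models by a minimum-norm argument is due to Daniely and Shalev-Shwartz (2014). The margin case of lemma 8(a) is the usual working-set argument for support vector machines.

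Running a learner on all plausible labellings is the reduction of Hopkins et al. (2022). Menus were used by Brukhim et al. (2022), and Cohen et al. (2025) build them by multiplicative weights for the 0-1 loss. SELECT is a tournament of tests of the kind used by Baraud et al. (2017). The use of a minimax theorem to obtain an update rule follows Lattimore and Szepesvári (2020).

The new ingredients are the gain proportional to t/k in lemma 5, and the passes of lemma 9.

## 9. Conclusions

When training annotations are noisy or incomplete but can be decoded from a constant number of repetitions, the number of candidates enters the worst-case sample complexity of linear models through log log N. Under condition (1) with fixed β and alphabet, sentence length enters through at most log² L, and this is optimal in the dimension case. Maximum-likelihood estimation can instead pay a factor L.

Several problems remain open:

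- The estimator enumerates hypotheses and advice sequences. A general polynomial-time method is unlikely, since binary halfspaces with bounded noise are already hard to learn to optimal error under a lattice assumption (Diakonikolas et al., 2022). Efficient methods for particular schemes would be useful.
- We have not determined the best dependence on k and β.
- In the margin case of corollary 3, we do not know whether log² L can be reduced.

## Appendix: Proof of Theorem 4

In each construction the target is random, and we bound the error averaged over targets. Any unassigned probability goes to an input with one candidate.

We use the following fact. Suppose a is uniform on a set of size s, the data have law P_a, and P₀ is a reference law with full support. Two applications of the Cauchy–Schwarz inequality show that any guess â satisfies

$$P[\hat a=a]\le\frac1s\sum_a\sqrt{S_a\,P_0[\hat a=a]}\le\sqrt{\frac{\max_aS_a}{s}},\qquad S_a=E_{P_0}\Big(\frac{dP_a}{dP_0}\Big)^2.\tag{5}$$

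Under flip noise, P₀ will be the law obtained when all true bits are zero. Put χ = (1−η)²/η + η²/(1−η), which exceeds 1. Given the inputs, the product of the likelihood ratios of two targets has mean χᵛ under P₀. Here v counts the observed bits whose true value is 1 under both targets.

### A.1 The Term log(1/ε)

Take D groups of s = ⌊1/(4ε)⌋ inputs, all equally likely. The candidates are 0 and 1, padded with zeros if required, and the noise is flip noise. In group i, one uniformly chosen input aᵢ has output 1. All others have output 0.

For the margin case, use orthonormal vectors Φ(x,1) = e_x and Φ(x,0) = e₀. Take Θ\* proportional to $e_0/2+\sum_ie_{a_i}$. Then R²/γ² = 8D + 2.

For the dimension case, give each group its own plane, and let its vectors Φ(x,1) be distinct unit vectors in that plane. Keep Φ(x,0) = e₀. Take Θ\* = c e₀ + Σᵢ Φ(aᵢ,1), with c just below 1. Then n = 2D + 1.

Fix a group, and condition on the targets in the other groups. Each input occurs a binomial number of times, so S_a ≤ exp((χ−1)m/(Ds)). If

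$$m\le \frac{Ds\ln(s/4)}{\chi-1},$$

then by (5), aᵢ is identified with probability at most 1/2. A parser that is correct on the whole group identifies aᵢ. The expected error is therefore at least 1/(2s) ≥ 2ε.

Taking D proportional to d gives the term d ln(1/ε)/ε. For part (a) take η = 1/4, which is 1-decodable and hence 3-decodable.

This also proves the theorem when N or L is bounded. It remains to prove the other term in each part for large N or L, since we may then use whichever construction gives the larger bound.

### A.2 The Term log log N

Let L = ⌊log₂ N⌋ ≥ 8. Each of D groups has a hidden uniform string σᵢ ∈ {0,1}^L, and has probability 8ε/D. Its inputs are pairs (i,A), where A is a uniform subset of the L positions. All strings are candidates, and the correct output is σᵢ.

The annotation reveals the output either on A or on its complement, each with probability 1/2. Three annotations show both parts with probability 3/4, so the scheme is 3-decodable.

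Orthonormal features $\Phi((i,A),\sigma)=e_{i,\sigma}$ realize every target with R²/γ² = 2D. Distinct unit vectors in one plane per group do so with n = 2D.

Let M = ⌊log₂ L⌋ − 2, and suppose m ≤ DM/(16ε). With probability at least 1/2, group i has at most M examples. Their revealed sets are independent uniform subsets, so each position is independently unseen with probability at least 4/L. Some position is then unseen with probability at least 1 − e⁻⁴. In that case any prediction of σᵢ is wrong with probability at least 1/2.

The expected error is at least 8ε(1 − e⁻⁴)/4 > ε. This proves (a).

### A.3 The Term log² L

Set

$$s=\lfloor\sqrt L\rfloor,\qquad H=\lfloor\tfrac18\log_2s\rfloor,\qquad M=\Big\lfloor\frac{\ln s}{8\ln\chi}\Big\rfloor,\qquad\Gamma=\chi^M\le s^{1/8}.$$

Take D = d − 1 independent groups. Each has a complete binary tree with levels 0,…,H, and so at most $2s^{1/8}$ nodes. The leaves have independent uniform values modulo s. Every other node has the sum of its children's values.

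There is one input (i,j) for each group i and level j, of probability 4ε/(D(H+1)). Its output lists the values at level j. Each value is written as a block of s bits containing a single 1, and the string is padded with zeros to length L. The candidates are all strings of this form.

*This is a linear model.* Order the assignments to a tree lexicographically, level by level from the root. Let θᵢ be the rank of the assignment in group i. Each level determines all levels nearer the root, so the candidates for (i,j) correspond to consecutive intervals of ranks.

Let τ₁ < τ₂ < … be the half-integers separating these intervals. Number the candidates u = 0, 1, …, and give candidate u the score

$$u\,\theta_i-(\tau_1+\dots+\tau_u)\,\theta_0.$$

With θ₀ = 1, the correct candidate is the unique maximizer. There are D + 1 = d parameters.

*M annotations of each level are not enough.* Give the learner exactly M annotations of every level in a group. Fix a node v, and let P_a be the law of these annotations given that v has value a. Then $S_a=E\,\Gamma^W$, where W counts the nodes on which two independent assignments agree, both being conditioned to have value a at v. The difference of these assignments is a uniform assignment conditioned to vanish at v.

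Let U be a set of nodes other than v, and put F = U ∪ {v}. Call a member of F *free* if its subtree contains a leaf that lies in the subtree of no proper descendant in F. In the forest induced by F, childless members are free, and members that are not free have at least two children. So at least (|F|+1)/2 = |U|/2 + 1 members are free.

Under a uniform assignment, the values of the free members are independent and uniform. This is because, working upwards, each involves a leaf not used before. Hence the difference vanishes on U, given that it vanishes at v, with probability at most $s^{-|U|/2}$. Expanding $\Gamma^W$ gives

$$S_a\le\Gamma\sum_U(\Gamma-1)^{|U|}s^{-|U|/2}\le\Gamma\big(1+\Gamma/\sqrt s\big)^{2s^{1/8}}\le8\Gamma.$$

By (5), the value at v is guessed with probability at most $\sqrt{8s^{-7/8}}$. The same bound therefore holds for the output at the level containing v. It is below 1/4 for large L.

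Finally, suppose m ≤ MD(H+1)/(24ε). Each input then has expected count at most M/6. By the Chernoff bound, some level of a given group occurs more than M times with probability at most $(H+1)2^{-M}$. This is below 1/4 when L is large in terms of η.

The counts and the other groups are independent of this group's assignment. So each input (i,j) is predicted wrongly with probability at least 1/2, and the expected error is at least 2ε. Since M(H+1) ≥ c(η) ln² L, this proves (b). ∎
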